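# Subgradients of γ-paraconvex functions for γ ≤ 1 and a sharp finiteness principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many points must be tested at a time in order to find, up to a fixed factor, the least constant with which a function on a finite subset of $\mathbb R^n$ extends to a γ-paraconvex function, $0<\gamma\le 2$. The answer is $n+2$ when $\gamma\ne1$ and $2^n+1$ when $\gamma=1$. The proof rests on a subdifferentiability theorem for $0<\gamma\le1$. On a B-convex Banach space, a continuous γ-paraconvex function has at each point a global $(\gamma,C)$-subgradient if $\gamma<1$, and a Lipschitz curve of subgradients, indexed by the logarithm of the distance, if $\gamma=1$. Each of these two statements fails in every Banach space which is not B-convex.

**Keywords:** γ-paraconvex functions, subgradients, B-convexity, finiteness principle, Lipschitz selections.

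## 1. Introduction

The γ-paraconvex functions go back to Rolewicz (1979). We call a function $f:X\to\mathbb R\cup\{+\infty\}$ on a real Banach space *$(\gamma,C)$-paraconvex* if

$$f(\lambda x+(1-\lambda)u)\le\lambda f(x)+(1-\lambda)f(u)+C\|x-u\|^\gamma \tag{1}$$

for all $x,u\in X$ and $\lambda\in\,]0,1[$, and *γ-paraconvex* if this holds for some $C$. We suppose $0<\gamma\le2$, since larger exponents give only convex functions. Jourani (1996) attached to $f$ the set of $(\gamma,C)$-subgradients

$$\partial_{(\gamma,C)}f(x_0)=\{p\in X^*:\ \langle p,h\rangle\le f(x_0+h)-f(x_0)+C\|h\|^\gamma,\ \forall h\in X\}.$$

He proved that, for γ-paraconvex $f$ with $\gamma>1$ and for $C$ large, this is the Clarke subdifferential, and he showed that the identification breaks down at $\gamma=1$.

One may ask whether the exponent 1 is exceptional only for this notion of subgradient, or whether the difference can be seen in the values of the functions. For a finite set $E\subset\mathbb R^n$ and $f:E\to\mathbb R$, let $C_\gamma(f,E)$ be the infimum of the $C$ for which $f$ has a $(\gamma,C)$-paraconvex extension $\mathbb R^n\to\mathbb R$. Let $N(\gamma,n)$ be the least $N$ for which

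$$C_\gamma(f,E)\le \mathrm{const}\cdot\max\{C_\gamma(f,E'):\ E'\subset E,\ \#E'\le N\},$$

with a constant depending only on $\gamma$ and $n$. For convex functions, Carathéodory's theorem shows that $n+2$ points have to be tested. Our main result is

$$N(\gamma,n)=n+2\quad(0<\gamma\le 2,\ \gamma\ne1),\qquad\qquad N(1,n)=2^n+1. \tag{2}$$

We proceed in four stages. First, we show that on B-convex spaces the subgradients of Jourani exist again for $\gamma<1$, and we find their replacement for $\gamma=1$ (Section 3). Second, we show that B-convexity is necessary for this (Section 4). Third, we prove the upper bounds in (2), together with an explicit expression comparable to $C_\gamma(f,E)$ (Section 5). Finally, we prove the lower bounds (Section 6).

For $\gamma>1$, supports and extensions were studied by Duda and Zajíček (2009), and in that range (2) follows easily from the known subgradients and Helly's theorem. The new range is $\gamma\le1$. The closest results come from Whitney's extension problem. Shvartsman (1987) used Lipschitz selections to find the finiteness number $3\cdot2^{n-1}$ of the Zygmund class, which is the two-sided counterpart of 1-paraconvexity. We also reduce to a selection problem, and our upper bound for $\gamma=1$ then uses the theorem of Fefferman and Shvartsman (2018). Finiteness principles for smooth convex functions are given by Drake (2024). B-convexity is already known to govern the approximation of Lipschitz ε-convex functions by convex ones; see Casini and Papini (1993) and Theorem B in Dilworth, Howard and Roberts (2000).

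Throughout, $X^*$ is the dual of $X$, $B_X$ is the closed unit ball, $|\cdot|$ is the Euclidean norm, $t_+=\max(t,0)$, and logarithms are natural.

## 2. Some inequalities for γ-paraconvex functions

The constant in (1) is preserved by suprema, by addition of affine functions, and by the rescaling $f\mapsto R^\gamma f(\cdot/R)$. Constants add under sums, and an $L$-Lipschitz function is $(1,L)$-paraconvex. By induction on $m$, if $x_1,\dots,x_m$ have mutual distances at most $d$, then

$$f\le\max_i f(x_i)+mCd^\gamma\quad\text{on }\operatorname{conv}\{x_1,\dots,x_m\}. \tag{3}$$

In particular, a real-valued γ-paraconvex function on $\mathbb R^n$ is locally bounded above.

For $P:\mathbb R\to X^*$ we put

$$Z_P(h)=\langle P(\log\|h\|),h\rangle\quad(h\ne0),\qquad Z_P(0)=0 .$$

These functions are modelled on the quasi-linear maps of Kalton and Peck (1979).

**LEMMA 2.1**

*i) If $\gamma\le1$, then $\|\cdot\|^\gamma$ and $-\|\cdot\|^\gamma$ are $(\gamma,1)$-paraconvex.*

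*ii) On $\mathbb R^n$, the function $-|\cdot|^\gamma$ is $(\gamma,1)$-paraconvex for $0<\gamma\le2$.*

*iii) If $P$ is $L$-Lipschitz, then $Z_P$ and $-Z_P$ are continuous and $(1,2L)$-paraconvex. Moreover, for $R>0$,*

$$|Z_P(y)-\langle P(\log R),y\rangle|\le L(R-\|y\|)\qquad\text{whenever }\|y\|\le R. \tag{4}$$

**Proof.** Let $z=\lambda x+(1-\lambda)u$ and $d=\|x-u\|>0$. For i), both $\|x\|^\gamma$ and $\|u\|^\gamma$ differ from $\|z\|^\gamma$ by at most $d^\gamma$. For ii), concavity and subadditivity of $t^{\gamma/2}$ give

$$\lambda|x|^\gamma+(1-\lambda)|u|^\gamma\le\big(|z|^2+\lambda(1-\lambda)d^2\big)^{\gamma/2}\le|z|^\gamma+d^\gamma .$$

In iii) continuity is clear, and (4) follows from $t\log(R/t)\le R-t$. Take $R=\max(\|x\|,\|u\|)$. Then $0\le R-\|y\|\le d$ on the segment $[x,u]$, so on this segment $Z_P$ is within $Ld$ of a linear function. ■

The space $X$ is *B-convex* if, for some $n$, it contains no vectors $v_1,\dots,v_n$ satisfying

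$$\tfrac12\sum_i|a_i|\le\Big\|\sum_i a_iv_i\Big\|\le\sum_i|a_i|,\qquad\forall a\in\mathbb R^n. \tag{5}$$

By the theorem of Pisier (1973), this holds exactly when $X$ has type $q$ for some $q\in\,]1,2]$. That is, for some $T$ and all finite families $(y_l)$,

$$\mathbb E\Big\|\sum_l\varepsilon_ly_l\Big\|\le T\Big(\sum_l\|y_l\|^q\Big)^{1/q}, \tag{6}$$

where the $\varepsilon_l$ are independent symmetric signs. Euclidean spaces satisfy (6) with $q=2$ and $T=1$.

The next proof uses Maurey's method of empirical means.

**PROPOSITION 2.1** *Suppose that $X$ satisfies (6). There is $J=J(\gamma,q,T)$ such that*

$$f\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_if(x_i)+JCr^\gamma$$

*for every $(\gamma,C)$-paraconvex $f$ and every convex combination of points $x_1,\dots,x_m$ lying in a ball of radius $r$.*

**Proof.** We may assume that all $\lambda_i>0$ and that all $f(x_i)$ are finite. For $\mu$ in the standard simplex put $g(\mu)=f(\sum\mu_ix_i)$. By (3), $g\le M$ for some finite $M$.

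*Step 1: $g$ is bounded below, and lower semicontinuous at $\lambda=(\lambda_i)$.* Apply (1) on $[x,u]$ at the point $y=x+\sqrt\theta\,(u-x)$, and then on $[x,y]$. This gives

$$f((1-\theta)x+\theta u)\le(1-\theta)f(x)+\theta f(u)+C(\theta^{1/2}+\theta^{\gamma/2})\|x-u\|^\gamma .$$

Given $\mu$, put $\theta=1-\min\{\lambda_i/\mu_i:\mu_i>0\}$. Then $0\le\theta\le1-\min_i\lambda_i$, and $\theta\to0$ as $\mu\to\lambda$. Also $\lambda=(1-\theta)\mu+\theta\nu$ for some $\nu$ in the simplex. Hence

$$g(\lambda)\le(1-\theta)g(\mu)+\theta M+C(\theta^{1/2}+\theta^{\gamma/2})(2r)^\gamma,$$

and both assertions follow.

*Step 2.* Draw independent indices with law $\lambda$, and let $\xi_1,\xi_2,\dots$ be the corresponding points. Let $S_k$ be the mean of the first $2^k$ points and $S_k'$ the mean of the next $2^k$. The law of large numbers, Step 1 and Fatou's lemma give

$$g(\lambda)\le\liminf_k\mathbb Ef(S_k).$$

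We have $\mathbb Ef(S_0)=\sum\lambda_if(x_i)$ and, by (1),

$$\mathbb Ef(S_{k+1})\le\mathbb Ef(S_k)+C\,\mathbb E\|S_k-S_k'\|^\gamma .$$

Now $S_k-S_k'$ is the mean of $2^k$ independent symmetric vectors of norm at most $2r$. So its norm is at most $2r$, and by (6) its expected norm is at most $2rT2^{-k(1-1/q)}$. Therefore

$$\mathbb E\|S_k-S_k'\|^\gamma\le(2r)^\gamma\big(T2^{-k(1-1/q)}\big)^{\min(\gamma,1)},$$

and it remains to sum over $k\ge0$. ■

## 3. Subgradients and subgradient curves

The function $t\log|t|$ is 1-paraconvex on $\mathbb R$ by Lemma 2.1. It has no $(1,C)$-subgradient at $0$, even locally, for any $C$. We therefore allow the subgradient to change with the scale.

**DEFINITION 3.1** *Let $f(x_0)$ be finite. A $C$-subgradient curve of $f$ at $x_0$ is a $C$-Lipschitz map $P:\mathbb R\to X^*$ such that*

$$\langle P(\log\|h\|),h\rangle\le f(x_0+h)-f(x_0)+C\|h\|,\qquad\forall h\ne0 .$$

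The following construction treats all exponents at once.

**PROPOSITION 3.1** *Suppose that $X$ satisfies (6). Let $f$ be $(\gamma,C)$-paraconvex and bounded above near $x_0$, and put $A=2^\gamma JC/(1-2^{-\gamma})$. Then there are $p_j\in X^*$, $j\in\mathbb Z$, such that*

$$\langle p_j,h\rangle\le f(x_0+h)-f(x_0)+A2^{j\gamma}\qquad\text{whenever }\|h\|\le2^j, \tag{7}$$

$$\|p_{j+1}-p_j\|\le A2^{j(\gamma-1)}. \tag{8}$$

**Proof.** Assume $x_0=0$ and $f(0)=0$. Put $r_j=2^j$ and $a=2^{-\gamma}A$, so that $2^{-\gamma}a+JC=a$. For $h\in r_jB_X$, let $g_j(h)$ be the infimum of $\sum\lambda_if(x_i)$ over all representations of $h$ as a convex combination of points $x_i\in r_jB_X$. Put $g_j=+\infty$ outside this ball. Then $g_j$ is convex and, by Proposition 2.1,

$$f-JCr_j^\gamma\le g_j\le f\quad\text{on }r_jB_X. \tag{9}$$

Consider the sets

$$\Gamma_j=\{p\in X^*:\ \langle p,h\rangle\le f(h)+ar_j^\gamma,\ \forall h\in r_jB_X\}.$$

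They are weak-star compact, because $f$ is bounded above near $0$. For the same reason the convex function $g_j$ has a subgradient at $0$, and by (9) this subgradient lies in $\Gamma_j$.

We claim that each $p\in\Gamma_j$ is within distance $Ar_j^{\gamma-1}$ of a point of $\Gamma_{j+1}$. Put $G=g_{j+1}-p$ and $\eta=ar_{j+1}^\gamma$. On $r_jB_X$, (9) gives

$$G\ge-ar_j^\gamma-JCr_{j+1}^\gamma=-\eta .$$

Since $G$ is convex and $G(0)\le0$, we also have $G(h)\ge2G(h/2)\ge-2\eta$ on $r_{j+1}B_X$. The two estimates imply

$$G(h)+\eta\ge-\frac{\eta}{r_j}\|h\|,\qquad\forall h\in X.$$

The left side is proper and convex, and the right side is concave and continuous. By the Hahn–Banach theorem, some continuous affine function $p'+c$ lies between them. Necessarily $c\ge0$ and $\|p'\|\le\eta/r_j=Ar_j^{\gamma-1}$. On $r_{j+1}B_X$ we get $p+p'\le g_{j+1}+\eta\le f+\eta$. Thus $p+p'\in\Gamma_{j+1}$, which proves the claim.

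For each $k$, the sequences in $\prod_j\Gamma_j$ which satisfy (8) for all $j\ge-k$ therefore form a nonempty set. These sets decrease with $k$ and are compact in the product of the weak-star topologies. Any point of their intersection satisfies (7) and (8). ■

The bounds in (8) are summable towards $-\infty$ if $\gamma>1$, towards $+\infty$ if $\gamma<1$, and in neither direction if $\gamma=1$. The same trichotomy is familiar from the stability of additive maps (Rassias, 1978, Gajda, 1991).

**THEOREM 3.1** *Let $X$ be B-convex and $0<\gamma\le2$. There is $K$, depending only on $\gamma$ and on $q,T$ in (6), with the following property. If $f$ is $(\gamma,C)$-paraconvex and bounded above near $x_0$, then*

*i) for $\gamma\ne1$, the set $\partial_{(\gamma,KC)}f(x_0)$ is nonempty;*

*ii) for $\gamma=1$, $f$ has a $KC$-subgradient curve at $x_0$.*

**Proof.** Take $(p_j)$ from Proposition 3.1. Given $h\ne0$, let $j$ satisfy $2^{j-1}<\|h\|\le2^j$.

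i) Let $p$ be the norm limit of $p_i$ as $i\to+\infty$ if $\gamma<1$, and as $i\to-\infty$ if $\gamma>1$. By (8),

$$\|p-p_j\|\le\beta A2^{j(\gamma-1)},\qquad \beta=|1-2^{\gamma-1}|^{-1}.$$

With (7) this gives

$$\langle p,h\rangle\le f(x_0+h)-f(x_0)+2^\gamma(1+\beta)A\|h\|^\gamma .$$

ii) Put $P(i\log2)=p_i$ for $i\in\mathbb Z$ and interpolate affinely. Then $P$ is $(A/\log2)$-Lipschitz and $\|P(\log\|h\|)-p_j\|\le A$. By (7), $P$ is a $3A$-subgradient curve. ■

For $\gamma>1$, the existence of subgradients is due to Jourani (1996) and needs no assumption on $X$. For $\gamma\le 1$ we obtain the following characterization.

**COROLLARY 3.1** *Let $X$ be B-convex, let $0<\gamma\le1$, and let $f:X\to\mathbb R$ be continuous. The following are equivalent:*

*i) $f$ is γ-paraconvex;*

*ii) for some $C$, $f$ has at every point a $(\gamma,C)$-subgradient (if $\gamma<1$) or a $C$-subgradient curve (if $\gamma=1$);*

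*iii) for some $C$, $f$ is the pointwise maximum of a family of continuous functions $g$ such that $g$ and $-g$ are both $(\gamma,C)$-paraconvex.*

**Proof.** Theorem 3.1 gives i) ⇒ ii). Under ii), $f$ is the maximum over $x_0$ of the functions

$$x\mapsto f(x_0)+Z_P(x-x_0)-C\|x-x_0\|^\gamma,$$

where $P$ depends on $x_0$ and is constant if $\gamma<1$. Lemma 2.1 then gives iii). Finally, iii) ⇒ i) because suprema preserve (1). ■

## 4. Connection with B-convexity

In this section $0<\gamma\le1$. We show that Theorem 3.1 holds in no other Banach space. We start from the entropy, which is the standard obstruction on $\ell_1^n$ (Ribe, 1979, Dilworth, Howard and Roberts, 2000). It has to be carried from a copy of $\ell_1^n$, which may be badly complemented, to all of $X$, with a constant independent of $n$.

**LEMMA 4.1** *Let $v_1,\dots,v_n\in X$ satisfy (5), and let $\bar v$ be their mean. There are a continuous $(\gamma,32)$-paraconvex function $F:X\to\mathbb R$ and a number $L$ such that $F$ vanishes on a closed subspace of finite codimension, $|F(x)|\le L\|x\|^2$ for all $x$, and*

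$$\frac1n\sum_iF(v_i-\bar v)\le-\log(n/\sqrt2).$$

**Proof.** Choose finitely many functionals of norm one which norm the span of the $v_i$ up to the factor $\frac12$. They define an operator $U$ of norm at most one from $X$ into a finite-dimensional space $Y$ with the maximum norm $\|\cdot\|_\infty$. The vectors $w_i=Uv_i$ satisfy $\|\sum a_iw_i\|_\infty\ge\frac14\sum|a_i|$. Let $\Lambda:Y\to\mathbb R^n$ be a linear map sending the $w_i$ to the standard basis, and put $\Delta=\operatorname{conv}\{w_i\}$. Then

$$\|\Lambda d_0\|_1\le\min(2,4\|d_0\|_\infty),\qquad\forall d_0\in\Delta-\Delta. \tag{10}$$

Let $\pi$ be the Euclidean nearest point map of $Y$ onto $\Delta$. Define

$$\psi(t)=-\frac t2\log(n^{-2}+t^2),\qquad H(y)=\sum_i\psi((\Lambda y)_i),\qquad Q(y)=|y-\pi y|^2 .$$

Fix $x,u\in Y$ and $\lambda\in\,]0,1[$. Put $z=\lambda x+(1-\lambda)u$ and

$$d=x-u,\qquad d_0=\pi x-\pi u,\qquad d_1=d-d_0 .$$

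For a function $G$ on $Y$ write $\delta(G)=G(z)-\lambda G(x)-(1-\lambda)G(u)$.

We have $\psi=Z_P$ for the 1-Lipschitz function $P(s)=-\frac12\log(n^{-2}+e^{2s})$. Also $\psi''$ is bounded. By Lemma 2.1, there is $M_0$, independent of $x,u,\lambda$, such that

$$\delta(H)\le\min\big(2\|\Lambda d\|_1,\ M_0\lambda(1-\lambda)|d|^2\big).$$

Since $\lambda\pi x+(1-\lambda)\pi u\in\Delta$, we have $Q(z)\le|\lambda(x-\pi x)+(1-\lambda)(u-\pi u)|^2$. Expanding the square gives

$$\delta(Q)\le-\lambda(1-\lambda)|d_1|^2 .$$

Now $\|\Lambda\cdot\|_1$ is a norm on the span of the $w_i$, and this span contains $d_0$. So there is $\varepsilon\in\,]0,1[$, independent of $x,u$, such that $|d_1|\le\varepsilon|d_0|$ implies both $\|\Lambda d_1\|_1\le\|\Lambda d_0\|_1$ and $\|d_1\|_\infty\le\frac12\|d_0\|_\infty$. Put

$$G=H+4M_0\varepsilon^{-2}Q .$$

If $|d_1|\le\varepsilon|d_0|$, then by (10)

$$\delta(G)\le4\|\Lambda d_0\|_1\le4\min(2,8\|d\|_\infty)\le32\|d\|_\infty^\gamma .$$

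Otherwise $|d|\le2|d_1|/\varepsilon$, and then $\delta(G)\le0$. Thus $G$ is $(\gamma,32)$-paraconvex on $Y$.

The gradient of $G$ is Lipschitz, since $\psi''$ is bounded and $\nabla Q(y)=2(y-\pi y)$. With $\bar w=U\bar v$, put

$$F(x)=G(\bar w+Ux)-G(\bar w)-\langle\nabla G(\bar w),Ux\rangle .$$

This function is continuous and $(\gamma,32)$-paraconvex, vanishes on $\ker U$, and satisfies $|F(x)|\le L\|x\|^2$ for some $L$. Finally,

$$\frac1n\sum_iF(v_i-\bar v)=\psi(1)-n\psi(1/n)\le-\log(n/\sqrt2).\qquad ■$$

**THEOREM 4.1** *Let $0<\gamma\le1$ and suppose that the Banach space $X$ is not B-convex. Then there is a continuous γ-paraconvex function $f:X\to\mathbb R$ which, for every $C$, has no $(\gamma,C)$-subgradient at $0$ and, if $\gamma=1$, no $C$-subgradient curve at $0$.*

**Proof.** Every subspace of $X$ of finite codimension $k$ contains arbitrarily long families satisfying (5). Indeed, split such a family of length $n(k+1)$ in $X$ into $n$ blocks of length $k+1$. The span of each block contains a vector of the subspace whose coefficients have $\ell_1$-norm one, and these $n$ vectors satisfy (5).

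Choose $n_m$, $m\ge1$, with $2^{-m}\log(n_m/\sqrt2)\ge m$. By induction, apply Lemma 4.1 to $n_m$ vectors $v_i^m$ taken in a subspace of finite codimension on which $F_1,\dots,F_{m-1}$ vanish. This gives $F_m$ and $L_m$. Put $R_0=1$, and choose $R_m\ge2R_{m-1}$ so large that

$$L_mR_m^{\gamma-2}(2R_{m-1})^2\le1 .$$

Then $f_m=R_m^\gamma F_m(\cdot/R_m)$ satisfies $|f_m|\le1$ on $2R_{m-1}B_X$. Hence $f=\sum_m2^{-m}f_m$ is continuous and $(\gamma,32)$-paraconvex, and $f(0)=0$.

Fix $m$ and put $h_i=R_m(v_i^m-\bar v^m)$. These vectors have sum zero and norm at most $r=2R_m$. At these points $f_k=0$ for $k<m$, and $|f_k|\le1$ for $k>m$. Therefore

$$\frac1{n_m}\sum_if(h_i)\le1-mR_m^\gamma . \tag{11}$$

If $p$ is a $(\gamma,C)$-subgradient at $0$, then $f\ge p-Cr^\gamma$ on $rB_X$. If $\gamma=1$ and $P$ is a $C$-subgradient curve at $0$, then (4) gives the same inequality with $p=P(\log r)$. In both cases the left side of (11) is at least $-C(2R_m)^\gamma$. This is impossible for large $m$. ■

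## 5. The finiteness principle

From now on $X=\mathbb R^n$ with the Euclidean norm, and $K=K(\gamma)$ is the constant of Theorem 3.1, which does not depend on $n$. Put

$$N=n+2\ \text{ if }\gamma\ne1,\qquad N=2^n+1\ \text{ if }\gamma=1 .$$

We need the following case of Theorem 1.2 in Fefferman and Shvartsman (2018).

**THEOREM 5.1 (Fefferman and Shvartsman)** *Let $(\mathcal M,\rho)$ be a pseudometric space, let $D>0$, and let $H_x$, $x\in\mathcal M$, be nonempty compact convex subsets of $\mathbb R^n$. Suppose that $x\mapsto H_x$ has a $D$-Lipschitz selection on each subset of $\mathcal M$ with at most $2^n$ points. Then it has a $\kappa_nD$-Lipschitz selection on $\mathcal M$, where $\kappa_n$ depends only on $n$.*

A *configuration* in $E$ consists of a point $x_0\in E$, points $x_1,\dots,x_m\in E\setminus\{x_0\}$ with $m\le N-1$, and weights $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_ix_i=x_0$. We write $h_i=x_i-x_0$ and put

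$$W_\gamma=\sum_i\lambda_i|h_i|^\gamma\quad(\gamma\ne1),\qquad\quad W_1=\sum_i\lambda_i|h_i|+\int_0^\infty\Big|\sum_{|h_i|\le r}\lambda_ih_i\Big|\,\frac{dr}r .$$

Let $D_\gamma(f,E)$ be the infimum of the $D\ge0$ for which every configuration satisfies the Jensen inequality

$$f(x_0)\le\sum_i\lambda_if(x_i)+DW_\gamma . \tag{12}$$

**THEOREM 5.2** *Let $0<\gamma\le2$, let $E\subset\mathbb R^n$ be finite, and let $f:E\to\mathbb R$. Then*

$$\kappa^{-1}C_\gamma(f,E)\le D_\gamma(f,E)\le K\max\{C_\gamma(f,E'):\ E'\subset E,\ \#E'\le N\},$$

*where $\kappa=1$ if $\gamma\ne1$ and $\kappa=2\kappa_n+1$ if $\gamma=1$.*

Since $C_\gamma(f,E')\le C_\gamma(f,E)$, the three quantities in the theorem are comparable.

**Proof.** Call a map $P:\mathbb R\to\mathbb R^n$ *$D$-admissible* if it is constant (when $\gamma\ne1$) or $D$-Lipschitz (when $\gamma=1$). For $x_0\in E$ we consider the inequalities

$$Z_P(x-x_0)\le f(x)-f(x_0)+D|x-x_0|^\gamma,\qquad x\in E\setminus\{x_0\}. \tag{13}$$

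We begin with a computation. For nonzero vectors $h_i$ and weights $\lambda_i\ge0$, let $I$ be the infimum of $\sum\lambda_iZ_P(h_i)$ over all $D$-admissible $P$. If $\sum\lambda_ih_i\ne0$, constant maps show that $I=-\infty$. If $\sum\lambda_ih_i=0$, then

$$I=-D\Big(W_\gamma-\sum_i\lambda_i|h_i|^\gamma\Big). \tag{14}$$

For $\gamma\ne1$ both sides vanish. For $\gamma=1$, the step function $V(t)=\sum_{\log|h_i|\le t}\lambda_ih_i$ has compact support, and integration by parts gives

$$\sum_i\lambda_iZ_P(h_i)=-\int_{\mathbb R}\langle P'(t),V(t)\rangle\,dt .$$

The least value of the right side under $|P'|\le D$ is $-D\int|V|$, which is (14).

*Step 1: the second inequality.* Let $C$ exceed the maximum in the statement. A configuration involves at most $N$ points, so on these points $f$ agrees with a real-valued $(\gamma,C)$-paraconvex function. By Theorem 3.1, some $KC$-admissible $P$ satisfies (13) at $x_1,\dots,x_m$, with $D=KC$. Averaging these inequalities and using (14) gives (12) with $D=KC$.

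*Step 2: if $D>D_\gamma(f,E)$, then any $m\le N-1$ of the inequalities (13) have a $D$-admissible solution.* Let $x_1,\dots,x_m$ be the points in question, and put

$$c_i=f(x_i)-f(x_0)+D|h_i|^\gamma,$$

$$\Omega=\{(Z_P(h_i))_{i\le m}:\ P\text{ is }D\text{-admissible}\}+\mathbb R^m_+ .$$

We must show that $c\in\Omega$. The set $\Omega$ is the sum of a compact convex set, coming from the maps with $P(0)=0$, and a polyhedral cone. So it is closed and convex.

If $c\notin\Omega$, there is $\lambda\ne0$ with $\langle\lambda,c\rangle<\inf_\Omega\langle\lambda,\cdot\rangle$. This infimum is finite, so $\lambda\ge0$ and $\sum\lambda_ih_i=0$. We may take $\sum\lambda_i=1$. By (14), the strict inequality reads

$$\sum_i\lambda_if(x_i)+DW_\gamma<f(x_0),$$

contrary to the choice of $D$.

*Step 3: the first inequality.* Keep $D>D_\gamma(f,E)$ and fix $x_0\in E$. For $x\in\mathcal M=E\setminus\{x_0\}$ consider the half-space

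$$H_x=\{p\in\mathbb R^n:\ \langle p,x-x_0\rangle\le f(x)-f(x_0)+D|x-x_0|^\gamma\}.$$

If $\gamma\ne1$, any $n+1$ of these half-spaces meet, by Step 2. Helly's theorem gives a constant map $P$ satisfying all of (13).

If $\gamma=1$, give $\mathcal M$ the pseudometric

$$\rho(x,y)=\big|\log|x-x_0|-\log|y-x_0|\big| .$$

Step 2 provides a $D$-Lipschitz selection on each of the finitely many subsets with at most $2^n$ points. Intersect the $H_x$ with a closed ball containing all the values of these selections. Theorem 5.1 now gives a $\kappa_nD$-Lipschitz selection on $\mathcal M$. Its value at $x$ depends only on $\log|x-x_0|$. Interpolating affinely, and extending by constants, we obtain a $\kappa_nD$-Lipschitz map $P:\mathbb R\to\mathbb R^n$ satisfying all of (13).

In both cases put

$$S_{x_0}(x)=f(x_0)+Z_P(x-x_0)-D|x-x_0|^\gamma .$$

By Lemma 2.1 this function is $(\gamma,\kappa D)$-paraconvex. It satisfies $S_{x_0}\le f$ on $E$, with equality at $x_0$. Hence $\max_{x_0\in E}S_{x_0}$ is a $(\gamma,\kappa D)$-paraconvex extension of $f$. ■

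**REMARK 5.1** Let $E\subset\mathbb R^n$ be infinite, let $f:E\to\mathbb R$ be bounded below, and suppose that $C_\gamma(f,E')<C$ whenever $\#E'\le N$. Then $f$ has a $(\gamma,\kappa KC)$-paraconvex extension with values in $\mathbb R\cup\{+\infty\}$. To see this, extend $f$ from each finite subset by Theorem 5.2, and replace each extension by its maximum with $\inf f$. Any cluster point of this net in the compact space $[\inf f,+\infty]^{\mathbb R^n}$ is the required extension.

## 6. Sharpness of the finiteness numbers

The number $2^n$ in Theorem 5.1 is known to be optimal, by work of Shvartsman (see Fefferman and Shvartsman, 2018, Section 1). We need an example of a special form, with half-spaces indexed by points of a line, and we construct it directly.

**LEMMA 6.1** *For every $n\ge1$ and $M>0$ there are $\delta>0$ and $2^n$ triples $(t_i,e_i,b_i)\in\mathbb R\times(\mathbb R^n\setminus\{0\})\times\mathbb R$, with distinct $t_i$, such that*

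*a) for each $k$, some $P_k:\mathbb R\to\mathbb R^n$ with Lipschitz constant less than 1 satisfies $\langle P_k(t_i),e_i\rangle=b_i$ for all $i\ne k$;*

*b) no $M$-Lipschitz map $P:\mathbb R\to\mathbb R^n$ satisfies $\langle P(t_i),e_i\rangle\le b_i+\delta$ for all $i$.*

**Proof.** For $n=1$ take the triples $(0,1,0)$ and $(1,-1,-M-1)$, with $\delta=1/3$. Constant maps give a). The inequalities in b) would force $P(1)-P(0)\ge M+1/3$.

Suppose the triples are given in dimension $n$, and let $2\sigma$ be the least distance between two of the $t_i$. For $\varepsilon>0$ and $0<\tau<\sigma$, replace the $i$-th triple by the following two triples in dimension $n+1$:

$$\mathcal T_i=\big(t_i,\ (\varepsilon e_i,1),\ \varepsilon b_i\big),\qquad\mathcal T_i'=\big(t_i+\tau,\ (0,-1),\ 0\big).$$

Put $c_k=b_k-\langle P_k(t_k),e_k\rangle$ and $\varphi_k(t)=(1-|t-t_k|/\sigma)_+$. The function $\varphi_k$ vanishes at $t_i$ and at $t_i+\tau$ for $i\ne k$. Consequently:

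- the map $(P_k,0)$ satisfies the equations of all the new triples except possibly $\mathcal T_k$;
- the map $(P_k,\varepsilon c_k\varphi_k)$ satisfies all of them except possibly that of $\mathcal T_k'$.

Fix $\varepsilon$ so small that all these maps have Lipschitz constant less than 1. This gives a).

Next choose $\tau$ and $\delta'>0$ with $2\delta'+M\tau\le\varepsilon\delta$. Suppose that an $M$-Lipschitz map $(P,v):\mathbb R\to\mathbb R^n\times\mathbb R$ satisfies all the new inequalities with tolerance $\delta'$. Adding those of $\mathcal T_i$ and $\mathcal T_i'$ gives

$$\varepsilon\langle P(t_i),e_i\rangle\le\varepsilon b_i+2\delta'+v(t_i+\tau)-v(t_i)\le\varepsilon(b_i+\delta)$$

for every $i$. This contradicts b) in dimension $n$. ■

**THEOREM 6.1** *For every $n\ge1$ and $M>0$ there are a set $E\subset\mathbb R^n$ of $2^n+1$ points and a function $f:E\to\mathbb R$ such that $C_1(f,E)\ge M$, while $C_1(f,E')\le3$ for every proper subset $E'$ of $E$.*

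**Proof.** Apply Lemma 6.1 with $KM$ in place of $M$. After dividing $e_i$ and $b_i$ by $|e_i|$ and adjusting $\delta$, we may assume that $|e_i|=1$. For a large number $s$ put

$$h_i=\exp(st_i)\,e_i,\qquad E=\{0\}\cup\{h_i\}_i,\qquad f(0)=0,\qquad f(h_i)=sb_i|h_i| .$$

*Step 1: the sets $E\setminus\{h_k\}$.* The map $Q_k(t)=sP_k(t/s)$ is 1-Lipschitz, so $Z_{Q_k}$ is $(1,2)$-paraconvex. By a), it agrees with $f$ on $E\setminus\{h_k\}$.

*Step 2: the set $E\setminus\{0\}$.* Let $t_k$ be the smallest of the $t_i$, and let $\omega>0$ be its distance to the next one. Put

$$c=f(h_k)-Z_{Q_k}(h_k)=s|h_k|\big(b_k-\langle P_k(t_k),e_k\rangle\big),$$

$$r=\min_{i\ne k}|h_i-h_k|\ge|h_k|(\exp(s\omega)-1).$$

For large $s$ we have $|c|\le r$. The function

$$h\mapsto Z_{Q_k}(h)+c\,(1-|h-h_k|/r)_+$$

agrees with $f$ on $E\setminus\{0\}$. Its second term is 1-Lipschitz, so it is $(1,3)$-paraconvex.

*Step 3: the set $E$.* Suppose that $f$ has a $(1,M)$-paraconvex extension $\mathbb R^n\to\mathbb R$. By Theorem 3.1, this extension has a $KM$-subgradient curve $Q$ at $0$. The map $P(t)=Q(st)/s$ is $KM$-Lipschitz. The subgradient inequality at $h_i$, divided by $s|h_i|$, reads

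$$\langle P(t_i),e_i\rangle\le b_i+KM/s .$$

For $s\ge KM/\delta$ this contradicts b). ■

We can now answer the question of the introduction.

**COROLLARY 6.1** *Let $n\ge1$ and $0<\gamma\le2$. Then $N(\gamma,n)=n+2$ if $\gamma\ne1$, and $N(1,n)=2^n+1$.*

**Proof.** Theorem 5.2 gives the upper bounds, and Theorem 6.1 gives $N(1,n)>2^n$.

For $\gamma\ne1$, let $E$ consist of the vertices and the barycentre of an $n$-simplex. Let $f$ equal 0 at the vertices and 1 at the barycentre. Every proper subset $E'$ is affinely independent, so $C_\gamma(f,E')=0$. On the other hand $C_\gamma(f,E)>0$, by Proposition 2.1. Hence $N(\gamma,n)>n+1$. ■
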